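# A short convergence proof for a nonmonotone projected gradient method in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained analysis of the multiobjective projected gradient method with averaged nonmonotone line search of Fazzio and Schuverdt. The objectives are continuously differentiable and the feasible set is closed and convex. If the normalizing weights $Q_k$ of the average are bounded, as they are when $\eta_{\max}<1$, then every accumulation point is stationary. If, in addition, the objectives are convex and the value at some feasible point lies below all the reference values, then the iterates converge to a weak Pareto optimum. Both results follow from one inequality and one telescoping sum. The stationarity theorem was originally stated without a bound on the weights. We show that it fails for every unbounded weight sequence, so the proof covers exactly the weights for which it is true.

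**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Quasi-Fejér convergence

## 1 Introduction

Let $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^r$ be continuously differentiable and let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. This note concerns the multiobjective optimization problem (MOP)

$$\text{Minimize } F(x)\ \text{ subject to } x\in C. \tag{1}$$

A point $\bar x\in C$ is a *weak Pareto optimum* if no $z\in C$ satisfies $F(z)<F(\bar x)$. It is *stationary* if no $z\in C$ satisfies $JF(\bar x)(z-\bar x)<0$.

Fazzio and Schuverdt [5] combined the projected gradient method of Graña Drummond and Iusem [8] with a variable steplength and the line search of Zhang and Hager [11]. This line search compares trial values with an average $C^k$ of past values of $F$. The average is normalized by weights $Q_0=1$, $Q_{k+1}=\eta_kQ_k+1$, where $0\le\eta_k\le\eta_{\max}\le1$. Two convergence theorems are stated in [5]:

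- If $F$ is bounded below, then all accumulation points are stationary [5, Theorem 1].
- If the $F_i$ are convex, $\eta_{\max}<1$, and some $z\in C$ satisfies $F(z)\le C^k$ for all $k$, then the iterates converge to a weak Pareto optimum [5, Theorem 3].

We prove both under the condition

$$\sup_k Q_k<\infty. \tag{Q}$$

If $\eta_{\max}<1$, then $Q_k\le 1/(1-\eta_{\max})$ by induction, so the second theorem is obtained in full. In the first theorem we do not need $F$ to be bounded below, but we do add (Q). This is unavoidable: **as printed, [5, Theorem 1] is false for $\eta_{\max}=1$**, and we give a counterexample for every sequence $\{\eta_k\}$ that violates (Q). The restriction $\eta_{\max}<1$ already appears in the stronger conclusion of [11] and in later work such as [10], but we know of no earlier counterexample.

The stationarity proof in [5] establishes a continuity property of the optimal value of the direction subproblem, and then treats two cases according to the behaviour of the stepsizes. Continuity of the subproblem is a recurring step in this literature. Its proof in [8] was corrected in [7], it is invoked in [1], and a direct proof is the subject of [4]. The convex analysis in [5] also uses a dual representation of the direction and estimates two error series. The method was studied further in [12] for convex objectives, and in [10] for Hölder continuous gradients.

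The proof below needs no continuity result for the subproblem, no case distinction on the stepsizes and no dual variables. The optimality condition of the subproblem gives descent, boundedness of the directions, stationarity in the limit and the distance estimate. A single series controls all the errors.

The individual tools are known. Bello-Cruz, Melo, Prudente and Serra [1, Lemma 4.1] use the same optimality condition to get a distance estimate for a monotone method. Passing to the limit in an optimality condition is customary for scalar proximal methods, see De Marchi [3]. The argument with a fixed trial step is the contrapositive of one of Fliege and Svaiter [6], also used in [5]. Summability of the nonmonotonicity terms appears in [9, 10], and the quasi-Fejér argument follows [2, 7]. What we add is a shorter way of combining these tools, and the counterexample.

Section 2 recalls the method. Section 3 proves stationarity and Sect. 4 treats convex objectives. Section 5, on which those proofs do not depend, contains the counterexample. Section 6 concludes.

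**Notation** Inequalities between vectors are componentwise. We write $JF$ for the Jacobian of $F$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which are the ones used in the proofs of [5].

## 2 The nonmonotone projected gradient method

Define

$$\varphi_x(v)=\max_{i=1,\dots,r}\langle\nabla F_i(x),v\rangle. \tag{2}$$

This function is convex in $v$ and continuous in $(x,v)$. A point $x\in C$ is stationary exactly when $\varphi_x(z-x)\ge0$ for all $z\in C$.

### 2.1 The line search

Fix $\sigma\in(0,1)$. If $\varphi_x(v)<0$, then $JF(x)v<\sigma JF(x)v$. By the definition of the derivative, all sufficiently small $t>0$ then satisfy the strict Armijo inequality

$$F(x+tv)<F(x)+\sigma t\,JF(x)v. \tag{3}$$

The nonmonotone search replaces $F(x)$ on the right by a reference vector $C^k$, given by $C^0=F(x^0)$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C^{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C^k+\frac1{Q_{k+1}}F(x^{k+1}). \tag{4}$$

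### 2.2 The algorithm

We abbreviate $\varphi_{x^k}$ to $\varphi_k$.

**Algorithm 2.1** ([5]). Take $x^0\in C$, $0<\beta_{\min}<\beta_{\max}<\infty$ and $0\le\eta_{\min}\le\eta_{\max}\le1$. For $k=0,1,\dots$:

1. Pick $\beta_k\in[\beta_{\min},\beta_{\max}]$. Let $v^k$ minimize $\beta_k\varphi_k(v)+\frac12\|v\|^2$ subject to $x^k+v\in C$.
2. If $v^k=0$, stop.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$F(x^k+\alpha v^k)\le C^k+\sigma\alpha\,JF(x^k)v^k. \tag{5}$$
4. Put $x^{k+1}=x^k+\alpha_kv^k$, pick $\eta_k\in[\eta_{\min},\eta_{\max}]$ and apply (4).

The subproblem in Step 1 is strongly convex, so it has a unique minimizer. Its value at $v=0$ is zero. Hence Step 2 is equivalent to the test in [5], which stops when the optimal value is zero.

## 3 Convergence analysis

**Lemma 1** *If $x^k\in C$, then for every $z\in C$,*

$$\|v^k\|^2+\langle v^k,x^k-z\rangle\le\beta_k\big(\varphi_k(z-x^k)-\varphi_k(v^k)\big). \tag{6}$$

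*In particular,*

$$\|v^k\|^2\le-\beta_{\max}\,\varphi_k(v^k). \tag{7}$$

*Proof* Let $u=z-x^k$ and $t\in(0,1]$. Compare $v^k$ with the feasible vector $v^k+t(u-v^k)$ in Step 1. Since $\varphi_k$ is convex,

$$0\le t\beta_k\big(\varphi_k(u)-\varphi_k(v^k)\big)+t\langle v^k,u-v^k\rangle+\tfrac{t^2}{2}\|u-v^k\|^2 .$$

Divide by $t$ and let $t\to0$ to get (6). For (7), take $z=x^k$. □

By (6), the algorithm can stop only at a stationary point. From now on we suppose that it does not stop.

**Lemma 2** *The algorithm is well defined, and for all $k$ we have $x^k\in C$, $F(x^k)\le C^k$ and $C^{k+1}\le C^k$.*

*Proof* Suppose that $x^k\in C$ and $F(x^k)\le C^k$, as is the case for $k=0$. By (7), $\varphi_k(v^k)<0$, so (3) shows that $\alpha_k$ exists. Convexity of $C$ gives $x^{k+1}\in C$. By (5), $F(x^{k+1})\le C^k$, and by (4) the vector $C^{k+1}$ lies between these two. □

Define

$$L=\{z\in C: F(z)\le C^k\text{ for all }k\},\qquad s_k=\sum_{i=1}^r\big(C_i^k-F_i(x^{k+1})\big).$$

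By (5), each term of $s_k$ is at least $-\sigma\alpha_k\varphi_k(v^k)$, which is nonnegative. Hence

$$0\le-\alpha_k\varphi_k(v^k)\le s_k/\sigma. \tag{8}$$

**Lemma 3** *Every accumulation point of $\{x^k\}$ belongs to $L$. If $L\neq\emptyset$, then $\sum_k s_k/Q_{k+1}<\infty$, and so $\sum_k s_k<\infty$ under (Q).*

*Proof* For $j\ge k$ we have $F(x^j)\le C^j\le C^k$. Letting $j\to\infty$ along a convergent subsequence proves the first claim. By (4), $s_k/Q_{k+1}=\sum_i(C_i^k-C_i^{k+1})$. The series therefore telescopes, and its sum is at most $\sum_i(C_i^0-F_i(z))$ for any $z\in L$. □

**Theorem 1** *Under (Q), every accumulation point of a sequence generated by Algorithm 2.1 is feasible and stationary for (1).*

*Proof* Let $x^k\to\bar x$ along an infinite index set $K$. By Lemma 3, $\bar x\in L\subseteq C$ and $s_k\to0$. Thus $\alpha_k\varphi_k(v^k)\to0$ by (8). From (7) and the Cauchy–Schwarz inequality, $\|v^k\|\le\beta_{\max}\|\nabla F_1(x^k)\|$, so we may assume that $v^k\to\bar v$ along $K$.

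Suppose that $\bar v\ne0$. Then $\varphi_{\bar x}(\bar v)<0$ by (7), so (3) holds at $(\bar x,\bar v)$ for some $t\in\{1,\frac12,\frac14,\dots\}$. Being strict, it holds with the same $t$ at $(x^k,v^k)$ for all large $k\in K$. Since $F(x^k)\le C^k$, Step 3 gives $\alpha_k\ge t$ for these $k$. This contradicts $\alpha_k\varphi_k(v^k)\to0$.

Hence $\bar v=0$. Divide (6) by $\beta_k\ge\beta_{\min}$ and pass to the limit along $K$. This gives $\varphi_{\bar x}(z-\bar x)\ge0$ for every $z\in C$. □

## 4 The convex case

The key step is to compare $F(z)$, for $z\in L$, with the *previous* reference vector $C^{k-1}$. The error caused by nonmonotonicity is then at most $s_{k-1}$, which we have already summed. Put $C^{-1}=C^0$ and $s_{-1}=0$.

**Theorem 2** *Suppose that each $F_i$ is convex, that (Q) holds and that $L\ne\emptyset$. Then the numbers $\epsilon_k=2\beta_{\max}(s_{k-1}+s_k/\sigma)\geq 0$ are summable and*

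$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\epsilon_k\qquad\text{for all } z\in L,\ k\ge0. \tag{9}$$

*Moreover, $\{x^k\}$ converges to a weak Pareto optimum of (1).*

*Proof* Summability follows from Lemma 3. For $z\in L$, convexity gives

$$JF(x^k)(z-x^k)\le F(z)-F(x^k)\le C^{k-1}-F(x^k),$$

so $\varphi_k(z-x^k)\le s_{k-1}$. Using $\alpha_k\le1$, (6) and (8), we obtain

$$\begin{aligned}\|x^{k+1}-z\|^2-\|x^k-z\|^2&\le2\alpha_k\big(\|v^k\|^2+\langle v^k,x^k-z\rangle\big)\\&\le2\alpha_k\beta_k\big(s_{k-1}-\varphi_k(v^k)\big)\le\epsilon_k .\end{aligned}$$

This is (9). It shows that $\{x^k\}$ is bounded, so there is an accumulation point $\bar x$, and $\bar x\in L$ by Lemma 3. By (9), the sequence $\|x^k-\bar x\|^2+\sum_{j\ge k}\epsilon_j$ is nonincreasing. It tends to zero along a subsequence, and therefore $x^k\to\bar x$.

Finally, convexity and Theorem 1 give $\max_i\big(F_i(z)-F_i(\bar x)\big)\ge\varphi_{\bar x}(z-\bar x)\ge0$ for all $z\in C$. Thus $\bar x$ is a weak Pareto optimum. □

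Theorem 2 contains both Theorem 2 (quasi-Fejér convergence) and Theorem 3 of [5].

## 5 The case of unbounded weights

For $\eta_{\max}=1$, the argument following (17) in [5] appeals to the divergence of $\sum_k1/(k+2)$. However, the lower bound used there is available only along a subsequence, over which this series may converge.

A weaker statement survives for arbitrary weights: *if $\{x^k\}$ is bounded, then at least one of its accumulation points is stationary.* Indeed, Lemma 3 and $Q_{k+1}\le k+2$ give $\liminf_k s_k=0$. Choose $K$ along which $s_k\to0$ and $x^k$ converges, and apply the proof of Theorem 1 along $K$. The conclusion cannot be extended to all accumulation points.

**Proposition 1** *Let $n=r=1$, $C=\mathbb R$, $\sigma=1/100$ and $[\beta_{\min},\beta_{\max}]=[1/2,12]$. There is a bounded, continuously differentiable objective $f$ with the following property. For every sequence $\{\eta_k\}\subset[0,1]$ violating (Q), for instance $\eta_k\equiv1$, one can choose $x^0$ and $\{\beta_k\}$ so that Algorithm 2.1 generates a bounded sequence that visits the same nonstationary point infinitely often.*

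*Proof* *The function.* Take a continuously differentiable $f$ on $[1,5]$ with $f(x)=2-(x-1)^2$ on $[1,2]$ and

$$f(3)=f(4)=-1,\quad f'(3)=-1,\quad f'(4)=1,\quad f(5)=50,\quad f'(5)=0 .$$

Piecewise cubic interpolation provides one. Extend it to $(0,5]$ by $f(x/5)=f(x)/25$, and set $f=0$ on $(-\infty,0]$ and $f=50$ on $[5,\infty)$. Values and derivatives match at the junctions, and $f(x)=O(x^2)$, $f'(x)=O(|x|)$ near $0$. So $f$ is bounded and continuously differentiable.

*The moves.* Here $v^k=-\beta_kf'(x^k)$. If $x^k=x$ and $\beta_k=(x-y)/f'(x)$ is admissible, then the algorithm moves to $y$ with $\alpha_k=1$ provided that

$$C^k\ge T:=f(y)+\sigma f'(x)(x-y).$$

We use the following moves, in which $0<\delta\le1/2$.

| Type | $x\to y$ | $\beta_k$ | $T$ |
|---|---|---|---|
| (a) | $1+\delta\to1+2\delta$ | $1/2$ | $2-3.98\,\delta^2<f(x)$ |
| (b) | $2\to3$ | $1/2$ | $-0.98$ |
| (c) | $3/5\to3$ | $12$ | $-0.9952$ |
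| (d) | $3\to4$ | $1$ | $-0.99$ |
| (e) | $4\to4/5$ | $16/5$ | $-0.008$ |
| (f) | $4\to1+\delta$ | $3-\delta$ | less than $3$ |

Multiplying $x$ and $y$ by $5^{-j}$, $j\ge0$, leaves $\beta_k$ unchanged and multiplies $T$ and $f(x)$ by $25^{-j}$. At every scale, therefore, (a) is accepted because $C^k\ge f(x^k)$, and (b)–(e) are accepted whenever $C^k\ge0$.

*The sequence.* We proceed in cycles $j=0,1,\dots$, and write $t=5^{-j}$. Cycle $j$ starts at $t(1+2^{-N_j})$, where the integer $N_j\ge1$ is chosen below. After $N_j$ moves of type (a) it reaches $2t$, where $C^k\ge f(2t)=t^2$. It then makes the excursion

$$2t\to3t\to\dots\to3\to4\to\dots\to4t/5,$$

which consists of (b) once, (c) $j$ times, (d) once and (e) $j+1$ times, so $m=2j+3$ moves in all. A move of type (f), scaled by $t/5$, leads to the start of the next cycle.

It remains to choose $N_j$ so that these moves are accepted. Take $M>1$ with

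$$(1-1/M)^m(1+t^2)\ge1+t^2/2.$$

The index at which cycle $j$ starts does not depend on $N_j$, and $\{Q_k\}$ is unbounded. We can thus choose $N_j$ so that the excursion ends at an index $\ell$ with $Q_\ell\ge M+m$. Since $Q_{k+1}\le Q_k+1$, we have $Q_k\ge M$ throughout the excursion. Moreover, $f\ge-1$ at all its points, so by (4) each accepted move of the excursion gives

$$1+C^{k+1}\ge(1-1/M)(1+C^k).$$

By induction, all $m$ moves are accepted and $C^k\ge t^2/2$ up to and including $k=\ell$. The move of type (f) has $T<3t^2/25<t^2/2$, so it is accepted whatever the value of $N_{j+1}$.

All iterates lie in $(0,4]$, and every cycle visits the point $3$, where $f'(3)=-1$. □

## 6 Conclusions

For bounded weights, inequality (6) and the summability of $\{s_k\}$ yield stationarity of all accumulation points of Algorithm 2.1. When the objectives are also convex and $L\ne\emptyset$, the same two facts yield convergence to a weak Pareto optimum. By Theorem 1 and Proposition 1, a prescribed sequence $\{\eta_k\}$ guarantees stationarity of all accumulation points, for all problems and all admissible choices of the other parameters, if and only if (Q) holds.

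The counterexample uses the freedom to choose $\beta_k$. It does not decide whether (Q) can be dropped for a particular rule, such as a constant or spectral steplength.
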